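# Four Regimes Govern the Normalized-Margin Capacity of High-Dimensional Low-Rank Quadratic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li and Zhou proposed a classifier whose outputs are sums of $r$ squared linear forms, and measured its generalization by a margin normalized by the Euclidean norm of the output. We determine how much this margin can guarantee for a single layer with $d$ inputs, $k$ classes and rank $r\le d$, with no constraint on weights or data. The largest number of points that can be shattered at margin $\gamma\in(0,1]$ has order

$$d+\min\Big\{kdr,\ \frac{d\sqrt{(1-\gamma)k}}{\gamma^2},\ \frac{d^{3/2}\sqrt k}{\gamma},\ \frac{(1-\gamma)d^2}{\gamma^2}\Big\}.$$

The upper bound always holds. The lower bound matches it up to an absolute constant when $\gamma\ge1/2$ or $d\ge C_0\log k$. Under the same condition, and for $d\geq2$, the formula gives the sample complexity up to logarithms. We also show that the worst-case gap between the average margin on $N$ training points and in the population is $\min\{1,\sqrt{d\min\{\sqrt k,d\}/N}\}$ up to logarithms, at every rank.

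## 1 Introduction

A margin is useful for explaining generalization only if a network cannot attain it on arbitrary labels. Classical margin theory ensures this by dividing by the size of the weights. Liu, Li and Zhou [1] take another route for their Dendritic Integration-Based Quadratic Neural Network (DIQNN). In its low-rank version, the output neurons and the margin are

$$\Phi_j(x)=x^TA_jx=\sum_{i=1}^r\langle c_{ji},x\rangle^2,\qquad \mu(x,y)=\frac{\Phi_y(x)-\max_{j\ne y}\Phi_j(x)}{\|\Phi(x)\|_2}.\tag{1}$$

They prove, under assumptions, that the training average $\Delta\mu$ of this margin is almost nondecreasing along gradient flow. Its connection to test accuracy is supported by experiments. Since $\mu$ depends only on the direction of the output, it bounds no norm of the weights or inputs. It is therefore unclear what it can guarantee beyond the parameter count $kdr$.

We answer this question for the single-layer model with matching upper and lower bounds. At any fixed margin in $(0,1)$, the capacity has order $d\min\{\sqrt k,d\}$, whatever the rank. For many classes this is far below the parameter count even at rank one, so the margin does control generalization. The lower bound shows where this control ends: on suitable data, a rank-one network can have margin $0.99$ on a training set of that order of size and misclassify most test points. Letting the margin vary reveals four regimes, which we determine up to constants when $d\ge C_0\log k$.

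Section 2 discusses earlier work. Section 3 gives the capacity formula and compares three models. Section 4 treats the test error and the average margin, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Related Work

**Quadratic neural networks.** Generalization results for these networks typically bound a norm of the weights [2] or assume Gaussian inputs [3]. Without such assumptions, the best bound we know for (1) is the count $O(kdr)$ from Warren's theorem [4, 5].

**Positive semidefinite classifiers.** The closest result is due to Cheng, Hsieh and Yeh [6]. They bound the fat-shattering dimension of two-outcome quantum measurements by $O(d/\gamma^2)$. This corresponds to $k=2$ with the normalization $A_1+A_2=I$ fixed in advance, and they suggest treating further outcomes one at a time. Margin bounds for $k$-outcome quantum classifiers [7, 8] fix the measurement and bound the distance of a trainable unitary from a reference. In (1), both the matrices and the normalization are learned, and the classes cannot be treated separately without losing the correct dependence on $k$.

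**Multiclass capacity.** Our capacity is Guermeur's margin Natarajan dimension [9], with zero offsets, applied to normalized outputs. Proving margin bounds by random approximation goes back to [10, 11].

**Sketching.** We use the sign sketches of Alon, Matias and Szegedy [12], and exponential rescaling as in Andoni [13]. At rank one, $\|\Phi\|_2^2$ is a sum of $k$ fourth powers, so our factor $\sqrt k$ parallels the space $k^{1-2/p}$ for frequency moments at $p=4$ [14]. The exponent $3/2$, and lower bounds by rectangular sign matrices, have precedents in trace-norm matrix completion [15, 16].

## 3 Capacity of Low-Rank DIQNN

Throughout, $k\ge2$ and $1\le r\le d$. The letters $c,C,C_0$ denote positive absolute constants, and $c,C$ may change from line to line. Unless stated otherwise, a *network* is a map $\Phi:\mathbb R^d\to\mathbb R^k$ of the form (1). We put $\mu=0$ where $\Phi=0$, so $|\mu|\le1$ everywhere.

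### 3.1 Capacity at a normalized margin

**Definition 1.** Points $x_1,\dots,x_N$ are *$\gamma$-shattered* if there are labels $y_n^+\ne y_n^-$ such that, for every $\sigma\in\{\pm\}^N$, some network has $\mu(x_n,y_n^{\sigma_n})\ge\gamma$ for all $n$. The *capacity* $\operatorname{Cap}(\gamma)$ is the largest such $N$.

**Theorem 1.** *For $0<\gamma\le1$, let*

$$D=d+\min\Big\{kdr,\ \frac{d\sqrt{(1-\gamma)k}}{\gamma^2},\ \frac{d^{3/2}\sqrt k}{\gamma},\ \frac{(1-\gamma)d^2}{\gamma^2}\Big\}.$$

*Then $\operatorname{Cap}(\gamma)\le CD$. If $\gamma\ge1/2$ or $d\ge C_0\log k$, then also $\operatorname{Cap}(\gamma)\ge cD$.*

All four terms of the minimum are needed. The first governs the limit $\gamma\to0$. At fixed $\gamma<1$, the second governs $1\ll k\ll d^2$ and the fourth governs $k\gg d^2$. For $r=d$ and $k=\gamma^{-2}=d^2$, the third equals $d^{7/2}$ while the others have order $d^4$. Some condition on $d$ is also needed, because the capacity is $1$ when $d=1$.

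At a fixed margin, raising the rank changes the capacity only by a constant factor. The capacity falls to order $d$ only when $1-\gamma=O(1/\min\{k,d\})$.

### 3.2 Comparison with the linear net and the original DIQNN

The same margin can be applied to a linear net without bias, and to the original DIQNN, whose matrices $A_j$ are arbitrary symmetric matrices.

**Proposition 1.** *Let $0<\gamma\le1/2$ and $d\ge C_0\log k$. Up to absolute constants, the capacity of the single-layer linear net is $d\min\{k,\gamma^{-2}\}$, and that of the single-layer original DIQNN is $d^2\min\{k,\gamma^{-2}\}$.*

**Table 1.** Orders of magnitude for $d\ge C_0\log k$.

| Model | Parameters | Capacity at margin $1/2$ |
|---|---|---|
| Linear net | $kd$ | $d$ |
| Low-Rank DIQNN, any rank $r$ | $kdr$ | $d\min\{\sqrt k,d\}$ |
| Original DIQNN | $kd^2$ | $d^2$ |

At $r=d$ the two quadratic models have the same decision rules, since a common multiple of the identity can be added to all $A_j$. Their capacities still differ when $k\ll d^2$. Thus it is positive semidefiniteness, rather than low rank, that makes a fixed margin more informative for Low-Rank DIQNN.

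## 4 Analyzing generalization through the margin

Let $(x_n,y_n)_{n\le N}$ be independent draws from a distribution $P$, with empirical distribution $P_N$.

### 4.1 Test error

Write $R=P(\mu\le0)$ for the test error and $\widehat R_\gamma=P_N(\mu<\gamma)$ for the training margin error.

**Definition 2.** For $\gamma\le1/2$, every network is *admissible*. For $\gamma>1/2$, a network is admissible if each nonzero neuron $j$ has $\mu(x,j)\ge\gamma$ at some input $x$.

Any network can be made admissible by setting the offending neurons to zero. Since outputs are nonnegative, every margin that was at least $\gamma$ remains so.

**Theorem 2.** *Fix $0<\gamma\le1$.*

*(a) For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all admissible networks satisfy*

$$R\le2\widehat R_\gamma+C\,\frac{D\log^2(kN)+\log(1/\delta)}{N}.$$

*(b) Let $d\ge2$, and suppose $\gamma\ge1/2$ or $d\ge C_0\log k$. For every learning algorithm and every $N$, there is a distribution on which some network has $\mu\ge\gamma$ almost surely, but the algorithm has expected test error at least $c\min\{1,D/N\}$.*

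Part (b) covers all algorithms, including training with the margin regularizer of [1].

Individual networks can do much worse than this lower bound. Let $P$ be uniform on a shattered set of size $M$, with labels $y_n^+$. Choose sign $+$ on the sampled points and sign $-$ elsewhere. The resulting network has margin at least $\gamma$ on every training point and test error at least $1-N/M$. For $\gamma=0.99$ and $r=1$, Theorem 1 allows $M\ge cd\min\{\sqrt k,d\}$.

### 4.2 Average margin

The statistic tracked in [1] is $\Delta\mu=P_N\mu$. Its population value satisfies $R\le1-P\mu$.

**Theorem 3.** *Let $K=d\min\{\sqrt k,d\}$. For all $d,k,r,N$,*

$$c\min\Big\{1,\sqrt{\frac KN}\Big\}\ \le\ \sup_P\ \mathbb E\sup_{\Phi}|\Delta\mu-P\mu|\ \le\ C\log^6(kN)\sqrt{\frac KN}.$$

Up to logarithms, $K$ samples are therefore necessary and sufficient for the training margin to track the population margin uniformly, to a fixed small accuracy.

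## 5 Conclusion

We determined the normalized-margin capacity of single-layer Low-Rank DIQNN up to constants, provided $\gamma\ge1/2$ or $d\ge C_0\log k$. This gives the margin of [1] a generalization guarantee and shows that the guarantee can be improved by at most logarithmic factors in the worst case. The results also apply to a classifier on fixed features. They do not cover jointly trained hidden layers, and we do not know which of the logarithms in Theorems 2 and 3 are necessary.

# Supplementary materials

## S1 Sketches of Low-Rank DIQNN

We use three published facts.

**(W)** [4, 5] Any $M$ polynomials of degree at most $3$ in $V$ real variables realize at most $(24e\max\{1,M/V\})^V$ sign vectors in $\{-,0,+\}^M$.

**(H)** [17, Theorems 9.23 and 9.24] Let $Z$ be a polynomial of degree at most $6$ in independent uniform signs. Then $\Pr(Z\le\mathbb EZ)\ge c_0:=e^{-12}/4$. For $t\ge(2e)^3$, also $\Pr(|Z-\mathbb EZ|>t\sqrt{\operatorname{Var}Z})\le e^{-t^{1/3}}$.

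**(M)** (Symmetrization and [18].) If a class of functions bounded in absolute value by $b$ takes at most $\Pi$ value vectors on any $N$ points, then $\mathbb E\sup_g|P_Ng-Pg|\le2b\sqrt{2\log(2\Pi)/N}$.

Put $\eta=1-\gamma$. Up to absolute constants, $D$ equals

$$D_0(\gamma)=\min\Big\{kdr,\frac{d\sqrt k}{\gamma^2},\frac{d^{3/2}\sqrt k}{\gamma},\frac{d^2}{\gamma^2}\Big\}\quad\text{for }\gamma\le\tfrac12,$$

$$D_1(\gamma)=d\big(1+\min\{\sqrt{\eta k},\eta d\}\big)\quad\text{for }\gamma\ge\tfrac12.$$

**Definition 3.** A *sketch of size $V$* has a seed $\omega$ of independent uniform signs. Each seed specifies at most $2^V$ decoders $F(x,z)\in\mathbb R^k$, each polynomial of degree at most $3$ in $z\in\mathbb R^V$. Given the network and the seed, the sketch selects a decoder and a code $z$, and sets $\widehat\Phi(x)=F(x,z)$ for all $x$. We require each $\widehat\Phi_j(x)$ to be a polynomial of degree at most $6$ in $\omega$, with mean $\Phi_j(x)$. The sketch has *accuracy $\varepsilon$ at $x$* if $\operatorname{Var}\widehat\Phi_j(x)\le\varepsilon^2\|\Phi(x)\|_2^2$ for every $j$.

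Averaging $M$ independent copies multiplies the size by $M$ and divides the variance by $M$.

**Lemma 1.** *For $0<\varepsilon\le1$ and $\kappa\ge1$, there are sketches of accuracy $\varepsilon$ and of the following sizes:*

1. *$kdr$, at every $x$;*
2. *$Cd\kappa/\varepsilon^2$, at every $x$ with $\|\Phi(x)\|_1\le\kappa\|\Phi(x)\|_2$, hence at every $x$ if $\kappa=\sqrt k$;*
3. *$C(d^2+k+d^{3/2}\sqrt k/\varepsilon)$, at every $x$;*
4. *$Cd^2/\varepsilon^2$, at every $x$.*

*Proof.* Let $S$ be a random sign matrix with $m$ rows, and let $Q=S^TS/m$. Expanding fourth moments gives

$$\mathbb E\langle u,Qv\rangle=\langle u,v\rangle,\qquad\operatorname{Var}\langle u,Qv\rangle\le2\|u\|_2^2\|v\|_2^2/m.\tag{2}$$

*Sketch 1.* Store the weights.

*Sketch 2.* Draw $g\in\{\pm1\}^r$. Let $W$ be the $k\times d$ matrix with rows $\sum_ig_ic_{ji}^T$, and let $\zeta=Wx$. Then $\mathbb E\zeta_j^2=\Phi_j$ and $\mathbb E\zeta_j^4\le3\Phi_j^2$.

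Draw independent $S,S'$ with $m=\lceil\kappa\rceil$ rows. Store the $2md$ entries of $SW$ and $S'W$, and decode

$$\widehat\Phi_j=(Q\zeta)_j\,(Q'\zeta)_j.$$

This has degree $2$ in the code and degree at most $6$ in the seed. Given $g$, its mean is $\zeta_j^2$, and by (2) its second moment is at most $(\zeta_j^2+2\|\zeta\|_2^2/m)^2$. So it is unbiased, and Minkowski's inequality gives

$$(\mathbb E\widehat\Phi_j^2)^{1/2}\le\sqrt3\,(\Phi_j+2\|\Phi\|_1/m)\le3\sqrt3\,\|\Phi\|_2.$$

Average $\lceil27/\varepsilon^2\rceil$ copies.

*Sketch 3.* Let $T=(\sum_jA_j)^{1/2}$ and $B_j=T^+A_jT^+$, where $T^+$ is the pseudoinverse. Since $0\preceq A_j\preceq T^2$,

$$A_j=TB_jT,\qquad B_j\succeq0,\qquad\sum_j\operatorname{tr}B_j\le d,\qquad\|Tx\|_2^2=\|\Phi(x)\|_1.\tag{3}$$

Put $h=\lceil\sqrt{dk}/\varepsilon\rceil$. Split $B_j=H_j+L_j$, where $H_j$ is the spectral part with eigenvalues above $d/h$. The ranks of the $H_j$ sum to at most $h$. The vector $L=(L_j)_j\in\mathbb R^{kd^2}$ satisfies $\|L\|_2^2\le d^2/h$.

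Store $T$, at most $h$ vectors that factor the matrices $TH_jT$, and $SL$ with $m=2dh$. The choice of decoder records how many of the vectors belong to each class, which leaves at most $\binom{h+k}{k}\le2^{h+k}$ choices. Decode

$$\widehat\Phi_j=x^TTH_jTx+(Tx)^T(QL)_j(Tx).$$

This is unbiased, of degree $3$ in the code and degree at most $2$ in the seed. By (2) and (3),

$$\operatorname{Var}\widehat\Phi_j\le\frac{2d^2}{hm}\|\Phi\|_1^2\le\frac{dk}{h^2}\|\Phi\|_2^2\le\varepsilon^2\|\Phi\|_2^2.$$

*Sketch 4.* Take $m=\lceil2/\varepsilon^2\rceil$ and store the matrices $\sum_jS_{tj}A_j$ for $t\le m$. Decode $\widehat\Phi=Q\Phi$ and apply (2). ∎

**Lemma 2.** *There is a sketch of size at most $CD$ that, for each admissible network, has accuracy $\gamma$ at every $x$ where some label has margin at least $\gamma$.*

*Proof.* For $\gamma\le1/2$, take $\varepsilon=\gamma$ and use the sketch corresponding to the smallest term of $D_0$. If this is the third term, comparison with the second and fourth gives $\sqrt d\le1/\gamma$ and $\sqrt k\le\sqrt d/\gamma$. The extra cost $d^2+k$ is then at most $2D_0$.

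For $\gamma>1/2$, let $k'$ be the number of nonzero neurons and put $\kappa=1+\sqrt{2\eta k'}$. If $\mu(x,j)\ge\gamma$, then $\Phi_j\ge\gamma\|\Phi\|_2$. The other outputs then have Euclidean norm at most $\sqrt{2\eta}\,\|\Phi\|_2$, so $\|\Phi\|_1\le\kappa\|\Phi\|_2$.

By admissibility, each nonzero neuron has such an input. There (3) gives $\operatorname{tr}B_j\ge\Phi_j/\|\Phi\|_1\ge1/(2\kappa)$. Summing over $j$ yields $k'\le2d\kappa$, and hence $(\kappa-1)^2\le4\eta d\kappa$. Therefore

$$\kappa\le\min\{1+\sqrt{2\eta k},\ 2+4\eta d\}.$$

The right side does not depend on the network. Sketch 2 with this value has size at most $CD_1$. ∎

## S2 Proof of the theorem on capacity

**Idea:** A sketch preserves most labels of a shattered set, so (W) bounds the size of the set. For the lower bounds we arrange the classes in pairs. Each pair stores its labels along its own directions, chosen so that the other pairs respond weakly in Euclidean norm.

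### S2.1 Upper bound

Suppose $N$ points are $\gamma$-shattered, and choose an admissible network for each $\sigma$. Average $64$ copies of the sketch of Lemma 2, obtaining size $V\le CD$ and accuracy $\gamma/8$.

For each $\sigma$ and $n$, the variable $\sigma_n(\widehat\Phi_{y_n^+}-\widehat\Phi_{y_n^-})(x_n)$ has mean at least $\gamma\|\Phi(x_n)\|_2>0$. Its standard deviation is at most $\gamma\|\Phi(x_n)\|_2/4$. By Chebyshev's inequality, it is nonpositive with probability at most $1/16$.

Hence some seed gives at most $N/16$ wrong signs on average over $\sigma$. For that seed, at least half of all $\sigma$ have at most $N/8$ wrong signs. By Hoeffding's inequality, one sign vector is within Hamming distance $N/8$ of at most $2^Ne^{-9N/32}$ choices of $\sigma$. If $N\ge V$, then (W) gives

$$\tfrac12e^{9N/32}\le2^V(24eN/V)^V.$$

This forces $N\le CV$.

### S2.2 Lower bound for $\gamma\ge1/2$

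In all constructions, unused neurons and input coordinates are zero.

The standard basis is shattered at margin $1$ by the two rank-one neurons with weights $c_\pm=\sum_{i:\sigma_i=\pm}e_i$. This suffices if $\tau:=\min\{\sqrt{\eta k},\eta d\}\le16$.

Otherwise, Bertrand's postulate gives a prime $q\in[\tau/(4\eta),\tau/(2\eta)]$. Put $p=\lfloor\eta q^2\rfloor$. Then $q>4/\eta$, $2q\le d$ and $1\le p\le k/4$. As in [19], consider the $q^2$ unit vectors

$$q^{-1/2}\big(e^{2\pi\mathrm i(at^2+bt)/q}\big)_{t\in\mathbb Z_q},\qquad a,b\in\mathbb Z_q.$$

By the quadratic Gauss sum, distinct ones have inner product of modulus at most $q^{-1/2}$. Choose $p$ of them and regard them as real vectors $v_1,\dots,v_p\in\mathbb R^{2q}$.

Use the points $x_{ji}=e_i\otimes v_j$, for $j\le p$ and $i\le\lfloor d/(2q)\rfloor$, with candidate labels $(j,\pm)$. Given signs $\sigma_{li}$, take rank-one neurons with weights

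$$c_{l,\pm}=\sum_{i:\sigma_{li}=\pm}e_i\otimes v_l.$$

At $x_{ji}$, the correct neuron outputs $1$ and its partner outputs $0$. In every other pair, one neuron outputs $0$ and the other at most $1/q$. Thus

$$\mu\ge\frac{1-1/q}{\sqrt{1+p/q^2}}\ge(1-\eta/4)(1-\eta/2)\ge\gamma.$$

The number of points is at least $\eta qd/8\ge\tau d/32\ge cD_1$.

### S2.3 Lower bound for $\gamma<1/2$

**Lemma 3.** *For all integers $p,s\ge1$, there are unit vectors $u_1,\dots,u_p\in\mathbb R^s$ such that, for every $j$,*

$$\Big(\sum_l\langle u_j,u_l\rangle^4\Big)^{1/2}\le1+\frac{5\sqrt p}s,\qquad\langle u_j,u_l\rangle^2\le\frac{2\log(16p)}s\quad(l\ne j).$$

*Proof.* Draw $2p$ vectors independently and uniformly from $\{\pm s^{-1/2}\}^s$, and fix $j$. The sum $\sum_{l\ne j}\langle u_j,u_l\rangle^4$ has mean at most $6p/s^2$, so it exceeds $24p/s^2$ with probability at most $1/4$. By Hoeffding's inequality and a union bound over $l$, the second condition fails with probability at most $1/4$. In some outcome, at least $p$ indices pass both tests. Keep $p$ of them. ∎

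**Lemma 4.** *Let $m=\lfloor d/3\rfloor$. Let $p,a,b$ be integers with $1\le p\le k/2$, $1\le a\le b\le m$ and $m\ge8\log(16p)$. Then $pab$ points can be shattered at margin*

$$c\,\Big[a\Big(1+\frac{a\sqrt p}d\Big)\Big(1+\frac{b\sqrt p}d\Big)\Big]^{-1/2},$$

*using rank $1$ if $a=1$ and rank $a+1$ otherwise.*

*Proof.* Take families $w_j\in\mathbb R^m$, $u_j\in\mathbb R^{\lfloor m/a\rfloor}$ and $v_j\in\mathbb R^{\lfloor m/b\rfloor}$ from Lemma 3. Distinct $w_j$ have inner products of absolute value at most $1/2$. The same holds for the $u_j$ when $a=1$. Use the three-block points

$$x_{jii'}=(w_j,\ e_i\otimes u_j,\ e_{i'}\otimes v_j),\qquad j\le p,\quad i\le a,\quad i'\le b,$$

with candidate labels $(j,\pm)$. Put

$$\alpha=(1+a\sqrt p/d)^{-1/2},\qquad\beta=\tfrac18(1+b\sqrt p/d)^{-1/2}\le\alpha/8.$$

Let $\lambda=0$ if $a=1$, and $\lambda=4\alpha^2$ otherwise. A labeling is a list of matrices $\sigma_l\in\{\pm1\}^{a\times b}$. Define

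$$\Phi_{l,\pm}(x)=\lambda\langle w_l,x^{(1)}\rangle^2+\Big\|\alpha(I_a\otimes u_l^T)x^{(2)}\pm\frac\beta{\sqrt a}(\sigma_l\otimes v_l^T)x^{(3)}\Big\|_2^2.$$

These neurons have at most the stated rank. At $x_{jii'}$,

$$\Phi_{j,\pm}=\lambda+\alpha^2+\beta^2\pm\frac{2\alpha\beta}{\sqrt a}\sigma_j(i,i').$$

The correct output is at least $\lambda+\alpha^2$, and it exceeds its partner by $4\alpha\beta/\sqrt a\le\alpha^2/2$.

For $l\ne j$, the outputs are at most $(\alpha/2+\beta)^2\le\alpha^2/2$ if $a=1$. They are at most $\alpha^2+(\alpha+\beta)^2\le3\alpha^2$ if $a>1$. In both cases the numerator of the margin is $4\alpha\beta/\sqrt a$.

For the denominator, note that for every $l$,

$$\Phi_{l,\pm}(x_{jii'})\le4\alpha^2\langle w_l,w_j\rangle^2+2\alpha^2\langle u_l,u_j\rangle^2+2\beta^2\langle v_l,v_j\rangle^2.$$

The three families have dimensions at least $d/6$, $d/(12a)$ and $d/(12b)$. The triangle inequality and Lemma 3 give

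$$\|\Phi\|_2\le C\alpha^2(1+a\sqrt p/d)+C\beta^2(1+b\sqrt p/d)\le C.\qquad∎$$

We now choose the parameters. Fix $\gamma\le1/2$, write $D_0=D_0(\gamma)$, and set

$$p_0=\min\{k,D_0\},\qquad a_0=\max\Big\{1,\frac{D_0}{kd}\Big\},\qquad b_0=\frac{D_0}{p_0a_0}.$$

Since $D_0\le kdr$, we have $1\le a_0\le r$ and $a_0\le b_0\le d$. The other terms of $D_0$ give three inequalities:

- $a_0\le\gamma^{-2}$, by the second term.
- $a_0b_0\sqrt{p_0}=D_0/\sqrt{p_0}\le d\gamma^{-2}$, by the second term if $p_0=k$ and the fourth otherwise.
- $a_0^2b_0p_0=a_0D_0\le d^2\gamma^{-2}$, by the fourth term if $a_0=1$ and the third otherwise.

Expanding the product and using $a_0\le b_0$, we obtain

$$a_0(1+a_0\sqrt{p_0}/d)(1+b_0\sqrt{p_0}/d)\le4\gamma^{-2}.$$

Obtain $p,a,b$ from $p_0,a_0,b_0$ by the map $t\mapsto\max\{1,\lfloor t/3\rfloor\}$, whose value lies in $[t/6,t]$. When $d\ge C_0\log k$, Lemma 4 applies and uses rank at most $r$. So, for an absolute constant $c_1\in(0,1]$,

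$$\operatorname{Cap}(c_1\gamma)\ge D_0(\gamma)/216\ge c_1^2D_0(c_1\gamma)/216.$$

This covers all margins up to $c_1/2$. For margins in $[c_1/2,1/2]$, we have $D_0\le CD_1(1/2)$, and Section S2.2 at margin $1/2$ applies. Theorem 1 follows. ∎

### S2.4 Proof of Proposition 1

Storing the weights and Sketch 4 do not use positivity. They give size $Cd^2\min\{k,\gamma^{-2}\}$ for the original DIQNN. With weight vectors in place of matrices, they give $Cd\min\{k,\gamma^{-2}\}$ for the linear net. The argument of Section S2.1 proves the upper bounds.

For the lower bounds, put $p=\lfloor\min\{k/2,\,2/(25\gamma^2)\}\rfloor$ and first suppose $p\ge1$. Take $m$ and $w_j$ as in Lemma 4. For the original DIQNN, use the $pm^2$ points $(w_j,e_i,e_{i'})$ and the outputs

$$\Phi_{l,\pm}=4\langle w_l,x^{(1)}\rangle^2\pm\langle x^{(2)},\sigma_lx^{(3)}\rangle,\qquad\sigma_l\in\{\pm1\}^{m\times m}.$$

For the linear net, use the $pm$ points $(w_j,e_i)$ and the outputs $4\langle w_l,x^{(1)}\rangle\pm\langle\sigma_l,x^{(2)}\rangle$, where $\sigma_l\in\{\pm1\}^m$.

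In both cases the correct output is $5$ and all others lie in $[-3,3]$. The margin is at least $2/(5\sqrt{2p})\ge\gamma$. If $p=0$, use one pair and omit the first summand, which gives margin at least $1/\sqrt2$. ∎

## S3 Proof of the theorem on test error

**Idea:** A sketch reproduces a misclassification with constant probability, however large its variance. A vote among sketches can therefore distinguish errors from large margins without estimating $\|\Phi\|_2$.

*(a)* Average $\lceil16/c_0\rceil$ copies of the sketch of Lemma 2. Take $B=\lceil8c_0^{-2}\log(kN)\rceil$ independent such averages, with joint seed $\omega$. Set $\ell(x,y)=1$ if, for some $j\ne y$, at least $c_0B/2$ of them have $\widehat\Phi_y(x)\le\widehat\Phi_j(x)$. Otherwise set $\ell(x,y)=0$.

If $\mu(x,y)\le0$, then by (H) this comparison holds with probability at least $c_0$ for some fixed $j\ne y$. If $\mu(x,y)\ge\gamma$, then by Chebyshev's inequality it holds with probability at most $c_0/4$ for every $j\ne y$. Hoeffding's inequality and a union bound give

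$$\mathbf 1[\mu\le0]-1/N\ \le\ \mathbb E_\omega\ell\ \le\ \mathbf 1[\mu<\gamma]+1/N.$$

Let $Z_\omega=\sup(P\ell-2P_N\ell)$, where the supremum is over all decoders and codes for the seed $\omega$. Every admissible network satisfies

$$R-2\widehat R_\gamma\le\mathbb E_\omega Z_\omega+3/N.$$

On $2N$ labeled points, $\ell$ is determined by the signs of at most $2Nk$ polynomials for each of the $B$ sketches. By (W), it takes at most $\Pi$ value vectors, where $\log\Pi\le CD\log^2(kN)$.

Introduce an independent sample with empirical distribution $P_N'$. Jensen's inequality gives

$$\mathbb Ee^{NZ_\omega/3}\le\mathbb E\sup e^{N(P_N'\ell-2P_N\ell)/3}.$$

Swap the $n$th points of the two samples independently with probability $1/2$, and bound the supremum by the sum over value vectors. For a fixed vector, each pair contributes the expected factor $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$. All three are at most $1$, so $\mathbb Ee^{NZ_\omega/3}\le\Pi$.

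By Jensen's inequality again, $\mathbb Ee^{N\mathbb E_\omega Z_\omega/3}\le\Pi$. Markov's inequality completes the proof.

*(b)* We follow [20]. Take a shattered set of size $M\ge\max\{2,cD\}$. Give $M-1$ of its points mass $\rho=1/(2\max\{M,N\})$ each, and give the last point the remaining mass. Label the points by a uniformly random $\sigma$.

On an unsampled point, any algorithm errs with probability at least $1/2$. Its error averaged over $\sigma$ and the sample is therefore at least

$$\tfrac12(M-1)\rho(1-\rho)^N\ge\frac{M-1}{8\max\{M,N\}}\ge c\min\{1,D/N\}.$$

Some $\sigma$ attains at least this average. ∎

## S4 Proof of the theorem on the average margin

**Idea:** Exponential rescaling turns the Euclidean norm in the denominator into a maximum, which our sketches can estimate. We then sum the corrections over dyadic accuracies.

### S4.1 Upper bound

Put $\Lambda=\log(8kN)$. Apply (H) with $t=C\Lambda^3$ to the smaller of Sketches 2 and 4. For each $\varepsilon\le1$, this gives a sketch of size $CK\Lambda^6/\varepsilon^2$ such that, for every network and every $x$,

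$$\Pr\big(\|\widehat\Phi(x)-\Phi(x)\|_\infty>\varepsilon\|\Phi(x)\|_2\big)\le1/N.\tag{4}$$

*Step 1: rescaling.* Let $\xi_1,\dots,\xi_k$ be independent standard exponential variables, and put $\Psi_j=\Phi_j/\sqrt{\xi_j}$. Given $\xi$, this is again a network.

Fix $(x,y)$ with $\Phi(x)\ne0$, and normalize so that $\|\Phi(x)\|_2=1$. Then $\|\Psi\|_\infty^{-2}=\min_j\xi_j/\Phi_j^2$ is standard exponential. Hence

$$f=\frac{\Phi_y-\max_{j\ne y}\Phi_j}{\|\Psi\|_\infty}\qquad\text{satisfies}\qquad\mathbb Ef=\frac{\sqrt\pi}2\mu(x,y),\quad\mathbb Ef^2\le1.$$

Let $X=\sum_j\min\{1,\Psi_j^2\}$. Since $\Pr(\Psi_j^2>t)\le\min\{1,\Phi_j^2/t\}$,

$$\mathbb EX\le\sum_j\Phi_j^2\big(1+\log\Phi_j^{-2}\big)\le1+\log k\le\Lambda.$$

The summands of $X$ are independent and lie in $[0,1]$, so $\mathbb Ee^X\le e^{2\Lambda}$. Except with probability $2/N$, we thus have both $X\le3\Lambda$ and $\|\Psi\|_\infty^{-2}\le\Lambda$. Since $\|\Psi\|_2^2\le X\max\{1,\|\Psi\|_\infty^2\}$, these imply

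$$\|\Phi\|_2\le\sqrt\Lambda\,\|\Psi\|_\infty,\qquad\|\Psi\|_2\le2\Lambda\|\Psi\|_\infty,\qquad|f|\le\sqrt\Lambda.\tag{5}$$

*Step 2: dyadic approximations.* Let $J=\lceil\log_2N\rceil$. For $0\le l\le J$, sketch both $\Phi$ and $\Psi$ as in (4), with $\varepsilon_l=2^{-l}\Lambda^{-3/2}/8$ and seeds independent of $\xi$. The two sketches have total size $V_l\le C4^lK\Lambda^9$. Form the ratio

$$\big(\widehat\Phi_y-\max_{j\ne y}\widehat\Phi_j\big)\big/\|\widehat\Psi\|_\infty.$$

Let $f_l$ be the nearest point to it in the grid $2^{-l}\mathbb Z\cap[-\sqrt\Lambda,\sqrt\Lambda]$, with ties rounded down. Set $f_l=0$ if the denominator vanishes.

Except with probability $C\Lambda/N$, the inequalities (5) hold and none of the error events in (4) occurs. In that case the numerator has error at most $2\varepsilon_l\sqrt\Lambda\|\Psi\|_\infty$, and the denominator has relative error at most $2\Lambda\varepsilon_l\le1/4$. The ratio is then within $\frac{16}3\varepsilon_l\Lambda^{3/2}\le2^{-l}$ of $f$, and $|f_l-f|\le3\cdot2^{-l}$.

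Put $g_0=f_0$. For $l\ge1$, let $g_l$ be $f_l-f_{l-1}$ clipped to $[-9\cdot2^{-l},9\cdot2^{-l}]$. On the good event no clipping occurs, so $\sum_lg_l$ is within $3/N$ of $f$. We always have $|\sum_lg_l|\le\sqrt\Lambda+9$. Applying Cauchy–Schwarz on the bad event gives

$$\Big|\frac{\sqrt\pi}2\mu(x,y)-\sum_{l=0}^J\mathbb E_{\xi,\omega}\,g_l(x,y)\Big|\le\frac{C\Lambda}{\sqrt N}.\tag{6}$$

If $\Phi(x)=0$, all sketches vanish at $x$. So (6) holds for every network and every $(x,y)$.

*Step 3: counting.* Fix $\xi$ and the seeds. At each labeled point, $f_l$ is determined by the signs of the polynomials

$$\widehat\Phi_i-\widehat\Phi_j,\qquad\widehat\Psi_i\pm\widehat\Psi_j,\qquad\widehat\Phi_y-\widehat\Phi_j\pm t\widehat\Psi_i,$$

where $i,j\le k$ and $t$ ranges over the midpoints of the grid. On $N$ points there are at most $e^{C\Lambda}$ of these. By (W), $g_l$ takes at most $\exp(C4^lK\Lambda^{10})$ value vectors as the network varies. Then (M) gives

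$$\mathbb E\sup_\Phi|P_Ng_l-Pg_l|\le C\Lambda^5\sqrt{K/N}\qquad(l\ge1),$$

with an extra factor $\sqrt\Lambda$ for $l=0$. Sum over $l\le J\le C\Lambda$, average over $\xi$ and the seeds, and use (6). This proves the upper bound.

### S4.2 Lower bound

By Theorem 1, some $M$ points are $1/2$-shattered, with $c\min\{K,N\}\le M\le N$. Fix a network for each $\sigma$, with margin function $\mu_\sigma$. At $x_n$, its margin is at least $1/2$ for $y_n^{\sigma_n}$, and hence at most $-1/2$ for the other candidate label. We can therefore write

$$\mu_\sigma(x_n,y_n^\tau)=a_\sigma(n)+\tau\sigma_nb_\sigma(n),\qquad b_\sigma(n)\ge\tfrac12.$$

Let $P$ choose $n$ and $\tau\in\{\pm1\}$ uniformly and independently. In the sample, let $\widehat p_n$ be the frequency of $x_n$, and let $Z_n$ be the sum of the signs observed at $x_n$. Take $\sigma_n=\operatorname{sign}Z_n$, breaking ties by independent fair coins. Then

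$$P_N\mu_\sigma-P\mu_\sigma=\sum_n\Big(\widehat p_n-\frac1M\Big)a_\sigma(n)+\frac1N\sum_nb_\sigma(n)|Z_n|.$$

Given the sampled inputs, $\sigma$ is uniform. It is thus independent of $\widehat p$, and the first sum has mean zero.

Put $\nu=N/M\ge1$. Then $\mathbb EZ_n^2=\nu$ and $\mathbb EZ_n^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives

$$\mathbb E|Z_n|\ge\frac{(\mathbb EZ_n^2)^{3/2}}{(\mathbb EZ_n^4)^{1/2}}\ge\frac{\sqrt\nu}2.$$

The expected gap is therefore at least $\frac14\sqrt{M/N}\ge c\min\{1,\sqrt{K/N}\}$. ∎
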